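\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The risk of isotonic regression under pairwise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a constant signal in exchangeable, uncorrelated errors of unit variance, the total risk of
isotonic least squares is the harmonic number $H_n$. We determine how large it can be without
exchangeability. Over pairwise independent errors with any prescribed marginal law, the worst
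case is asymptotic to $\log^3 n/(6\pi^2)$, so it is again distribution-free. Over uncorrelated
errors it is four times as large. We also find the sharp constant for a general monotone
regression function, where the worst-case rate is $n^{-2/3}\log^{4/3}n$. A lacunary version of
the estimator avoids this logarithm, so least squares is not minimax rate optimal for
uncorrelated errors.
\end{abstract}

\section{Introduction}

In isotonic regression one observes
\[
Y=\theta^*+\sigma Z,
\]
where $\theta^*$ is an unknown element of the cone
$\cm^n:=\{\theta\in\R^n:\theta_1\le\dots\le\theta_n\}$ and the errors $Z_1,\dots,Z_n$ have mean
zero and variance one. The least squares estimator (LSE) is $\hat\theta:=\Pi(Y)$, where $\Pi$ is
the Euclidean projection onto $\cm^n$. Writing $\mu$ for the law of $Z$, put
\[
R(\hat\theta,\theta^*):=\frac1n\EE\|\hat\theta-\theta^*\|^2,
\qquad
\delta_n(\mu):=\EE\|\Pi(Z)\|^2 .
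\]
The risk equals $\sigma^2\delta_n(\mu)/n$ when $\theta^*$ is constant, and $\delta_n$ also
controls it near piecewise constant sequences \cite{bellec}.

Soloff, Guntuboyina \& Pitman \cite{sgp} proved that
$\delta_n(\mu)=H_n:=1+\frac12+\dots+\frac1n$ whenever $Z$ is exchangeable with uncorrelated
components. Their answer involves only two moments of $Z$. The risk of linear least squares has
the same feature, and there no assumption beyond these moments is needed. This suggests a
question: how large can the isotonic risk be if we keep the assumptions on pairs of errors and
discard exchangeability?

For a law $\eta$ with mean zero and variance one, let $\cp_n(\eta)$ be the set of laws under
which $Z_1,\dots,Z_n$ are pairwise independent with common distribution $\eta$. We show in
Theorem~\ref{thm-main} that
\begin{equation}\label{eq-intro1}
\sup_{\mu\in\cp_n(\eta)}\delta_n(\mu)\sim\frac{\log^3n}{6\pi^2}
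\qquad\text{for every }\eta .
\end{equation}
Thus the order of the risk changes, even for Gaussian marginals or fair signs, but the worst case
is still distribution-free. If the errors are merely uncorrelated, the constant is multiplied by
four. If they are uncorrelated with bounded $p^{\text{th}}$ moments, it is multiplied by
$(p/(p-1))^2$. By comparison, the worst case is asymptotic to $2\log n$ for independent errors
and to $5\log n$ for martingale differences.

The effect persists for non-constant signals. If $\theta^*_k=f(k/n)$ for an arbitrary
non-decreasing $f:[0,1]\to\R$, then Theorem~\ref{thm-f} gives, again for every $\eta$,
\begin{equation}\label{eq-intro2}
\sup_{\mu\in\cp_n(\eta)}R(\hat\theta,\theta^*)
=\left(\frac43\int_0^1f'(t)^{2/3}\,dt+o(1)\right)
\left(\frac{\sigma^2\log^2n}{9\pi^2n}\right)^{2/3}.
\end{equation}
In all of these statements the least favorable law may depend on $n$ and $\theta^*$.

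Previously, the value $H_n$ had been found for i.i.d.\ Gaussian errors \cite{almt}, and risk
bounds of order $n^{-2/3}$ and $(\log n)/n$ were known for independent errors
\cite{zhang,cgs}. Baraud \cite{baraud} recently bounded the $\ell_1$ risk for independent
heteroscedastic errors, and Anevski \& H\"ossjer \cite{ah} derived pointwise limit laws for
dependent errors obeying a functional limit theorem. The closest work is that of Zhang
\cite{zhang}, whose method allows dependent errors. Combined with the Rademacher--Menshov
inequality $\EE\max_{k\le n}(Z_1+\dots+Z_k)^2=O(n\log^2n)$, it gives upper bounds of the orders
in \eqref{eq-intro1} and \eqref{eq-intro2}, though not the constants. Menshov showed that the
order in this maximal inequality is sharp, even for bounded variables (see \cite{ks}), and
Narayanan \cite{narayanan} showed the same for three-wise independent signs. To our knowledge,
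neither the lower bounds for the LSE nor the constants above have appeared before.

We prove the upper bound in \eqref{eq-intro1} through a pathwise inequality that bounds
$\|\Pi(Z)\|^2$ by one-sided maxima of the random walk and loses nothing in the worst case. The
lower bound uses a random rotation of a vector of cotangents, which is then simulated by pairwise
independent variables with the prescribed marginal. This is done in Section~\ref{sec-main}.
Section~\ref{sec-cons} proves \eqref{eq-intro2}, which needs a second sharp pathwise inequality,
and gives an estimator that keeps the i.i.d.\ rates for all uncorrelated errors.

\section{Main Result}\label{sec-main}

For $z\in\R^n$ let $S_k=z_1+\dots+z_k$ and $S_0=0$, and let $\bar z_{[i,j]}$ be the average of
$z_i,\dots,z_j$. The cumulative sum diagram (CSD) of $z$ is the linear interpolation of the
$S_k$, and $C$ denotes its greatest convex minorant (GCM). We use the following classical
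description of the projection \cite[Chapter 1]{rwd}.

\begin{lemma}\label{lem-gcm}
For $k=1,\dots,n$,
\[
\Pi(z)_k=C(k)-C(k-1)=\min_{j\ge k}\max_{i\le k}\bar z_{[i,j]} .
\]
The GCM touches the CSD at $0$, at $n$, and wherever its slope changes.
\end{lemma}

Since $C(k)\le S_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-lower}
\|\Pi(z)\|^2\ge\frac{(S_k)_-^2}{k}\quad(k>0),
\qquad
\|\Pi(z)\|^2\ge\frac{(S_n-S_k)_+^2}{n-k}\quad(k<n).
\end{equation}
Also, $\|\Pi(z)\|=\sup\{\langle z,\theta\rangle:\theta\in\cm^n,\ \|\theta\|\le1\}$ is convex
in $z$.

Call a random vector \emph{white} if it has mean zero and identity covariance. For
$2\le p\le\infty$ and $M>1$, let $\cu_n(p,M)$ be the set of laws of white vectors with
$\|Z_i\|_{L^p}\le M$ for all $i$. The case $p=2$ comprises all white vectors. From now on
$\cc_n$ is one of the following classes, with $\eta$ or $(p,M)$ held fixed:
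\[
\cc_n=\cp_n(\eta),\ \ p:=\infty,\ \ q:=1,
\qquad\text{or}\qquad
\cc_n=\cu_n(p,M),\ \ \frac1p+\frac1q=1 .
\]

\begin{theorem}\label{thm-main}
As $n\to\infty$,
\[
\sup_{\mu\in\cc_n}\delta_n(\mu)\sim\frac{q^2}{6\pi^2}\log^3n .
\]
Moreover, the supremum is at most $\frac{q^2}{6\pi^2}(\log n+c)^3$ for every $n$. The constant
$c\ge2$ is absolute for $\cp_n(\eta)$ and depends only on $M$ for $\cu_n(p,M)$.
\end{theorem}

The upper bound follows from the next two lemmas.

\begin{lemma}\label{lem-path}
Let $A_k=\max_{0\le j\le k}(-S_j)$ and $A'_k=\max_{0\le j\le k}(S_n-S_{n-j})$. For every
$z\in\R^n$,
\[
\|\Pi(z)\|^2\le\sum_{k=1}^{n-1}\frac{A_k^2+(A'_k)^2}{k(k+1)}+\frac{A_n^2+(A'_n)^2}{n}.
\]
\end{lemma}

\begin{proof}
Let $0=k_0<k_1<\dots<k_h$ be the endpoints of the faces of $C$ with negative slope, and put
$y_l=-C(k_l)$. Then $y_l=A_{k_l}$, because $S_{k_l}=C(k_l)\le C(j)\le S_j$ for $j\le k_l$.
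Convexity gives $(y_l-y_{l-1})/(k_l-k_{l-1})\le y_l/k_l$. Hence
\[
\|\Pi(z)_-\|^2=\sum_{l=1}^h\frac{(y_l-y_{l-1})^2}{k_l-k_{l-1}}
\le\sum_{l=1}^h\frac{y_l^2-y_{l-1}^2}{k_l}
\le\sum_{k=1}^n\frac{A_k^2-A_{k-1}^2}{k}.
\]
Now sum by parts. For $\Pi(z)_+$, apply the same bound to $(-z_n,\dots,-z_1)$.
\end{proof}

The first step of the next proof is the known square-root factorization of the summation matrix
\cite{bennett,fhu}. The last step uses the fact that pairwise independence survives taking
absolute values, in the spirit of Etemadi \cite{etemadi}. Put $\Lambda_m:=2+\pi^{-1}\log m$.

\begin{lemma}\label{lem-max}
If $Z$ is white and $m\le n$, then $\|\max_{k\le m}|S_k|\|_{L^2}\le\sqrt m\,\Lambda_m$. If its
law is in $\cc_n$, then
\[
\Big\|\max_{k\le m}|S_k|\Big\|_{L^2}\le\sqrt m\left(\frac{q}{2\pi}\log m+c_0\right),
\]
where $c_0$ depends at most on $M$.
\end{lemma}

\begin{proof}
Let $a_j=\binom{2j}{j}4^{-j}$, so that $\sum_ja_jt^j=(1-t)^{-1/2}$. Since
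$a_j^2\le1/(\pi j)$ for $j\ge1$, we have $\sum_{j<m}a_j^2\le\Lambda_m$. With
$W_j=\sum_{i\le j}a_{j-i}Z_i$ we have $S_k=\sum_{j\le k}a_{k-j}W_j$. Therefore
$\max_{k\le m}S_k^2\le\Lambda_m\sum_{j\le m}W_j^2$, and $\EE W_j^2\le\Lambda_m$ proves the first
claim.

For the second, cut $\{1,\dots,m\}$ into blocks of length $b=\lfloor m^{1-q/2}\rfloor$, the last
possibly shorter. The sums over the full blocks, divided by $\sqrt b$, form a white vector of
length at most $m/b\le2m^{q/2}$. So the maximum of $|S_k|$ over multiples of $b$ has $L^2$ norm
at most $\sqrt m\,(\frac q{2\pi}\log m+3)$. It remains to bound $\max_BT_B$, where
$T_B=\sum_{i\in B}|Z_i|$ and $B$ runs over the blocks. In $\cu_n(p,M)$,
\[
\|\max_BT_B\|_{L^p}\le(2m/b)^{1/p}\,bM\le2M\sqrt m .
\]
In $\cp_n(\eta)$ we have $\EE T_B\le b\le\sqrt m$, and pairwise independence gives
$\sum_B\operatorname{Var}T_B\le m$. Hence $\|\max_BT_B\|_{L^2}\le2\sqrt m$.
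\end{proof}

The lemma applies equally to any run of consecutive coordinates, read in either direction. For
the lower bound we start from a periodic form of Menshov's Hilbert matrix example \cite{ks}.

\begin{lemma}\label{lem-cot}
Let $J$ be uniform on $\{1,\dots,m\}$, let $\zeta$ be an independent fair sign, and put
\[
\xi_i=\frac1{\sqrt m}\left(\cot\frac{\pi(i-J-1/2)}{m}+\zeta\right),\qquad i=1,\dots,m .
\]
Then $\xi$ is white, $|\xi_i|\le2\sqrt m$, and $\sum_i\xi_i=\zeta\sqrt m$. With
$J'=\min(J,m-J)$,
\[
\sum_{i\le J}\xi_i=-\frac{\sqrt m}{\pi}\big(\log(1+J')+O(1)\big),
\]
where the implied constant is absolute.
\end{lemma}

\begin{proof}
The sequence $c_k=\cot(\pi(k-\frac12)/m)$ has period $m$ and satisfies $c_{1-k}=-c_k$, so it sums
to zero over a period. For $0<h<m$, the subtraction formula gives
$c_kc_{k+h}=-1+(c_k-c_{k+h})\cot(\pi h/m)$, whence $\sum_{k=1}^mc_kc_{k+h}=-m$. Expanding
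$(\sum_kc_k)^2=0$ then gives $\sum_kc_k^2=m(m-1)$. These identities show that $\xi$ is white, and
$|c_k|\le2m/\pi$ gives the uniform bound. Finally,
$\sum_{i\le J}c_{i-J}=-\sum_{k=1}^{J}c_k=-\sum_{k=1}^{J'}c_k$, and $|\cot y-1/y|\le1$ on
$(0,\pi/2]$.
\end{proof}

The next lemma turns a white vector indexed by long blocks into a vector with law in $\cc_n$.

\begin{lemma}\label{lem-lift}
For each $\eps\in(0,1)$ there are $r\in[1-\eps,1]$, an even integer $d$ and $\alpha>0$, not
depending on $n$, with the following property. Take disjoint intervals
$B\subseteq\{1,\dots,n\}$, called blocks, whose lengths are multiples of $d$. Let $X=(X_B)$ be
white with $\|X_B\|_{L^p}\le\alpha\sqrt{|B|}$. Put $\bar X_i=X_B/\sqrt{|B|}$ for $i\in B$, and
$\bar X_i=0$ outside the blocks. Then there is a vector $Z$ with law in $\cc_n$ such that
\[
Z=r\bar X+Z^\circ,\qquad\EE[Z^\circ\mid X]=0 .
\]
On any interval $I$ that is a union of blocks, the largest absolute partial sum of $Z^\circ$ has
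$L^2$ norm at most $5\sqrt{|I|}$.
\end{lemma}

\begin{proof}
Outside the blocks we use i.i.d.\ variables (with law $\eta$, or fair signs), independent of
everything else. Given $X$, the blocks will be independent and each will be exchangeable.
Consider a block $B$ of length $b$. Note that $b\ge\alpha^{-2}$, since $\|X_B\|_{L^p}\ge1$.

For $\cu_n(p,M)$, take $r=1$, $d=2$ and $\alpha=M-1$. On $B$, let $Z^\circ$ be $\sqrt{1-1/b}$
times a uniformly random sign vector with sum zero. Two such signs have correlation $-1/(b-1)$,
so $Z$ is white, and $\|Z_i\|_{L^p}\le\alpha+1=M$.

For $\cp_n(\eta)$, let $Q$ be the quantile function of $\eta$. For $x=1,\dots,d$, let $\eta_x$ be
the law of $Q(U)$ with $U$ uniform on $(\frac{x-1}d,\frac xd)$, and let $\psi_x$ be its mean.
Then $\eta=d^{-1}\sum_x\eta_x$ and $\sum_x\psi_x=0$, and $\|\psi\|^2/d\to1$ as $d\to\infty$. So
we can fix an even $d$ and an integer vector $\phi_1$ with sum zero such that
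\[
\rho:=\frac{\langle\psi,\phi_1\rangle}{\sqrt d\,\|\phi_1\|}\ge\sqrt{1-\eps}.
\]
Extend $\phi_1$ to an orthogonal basis $\phi_1,\dots,\phi_{d-1}$ of the zero-sum hyperplane
consisting of integer vectors, and put $v_j=b/(d\|\phi_j\|^2)$. Given $X$, choose independent
random integers $T_1,\dots,T_{d-1}$ with
\[
\EE[T_1\mid X]=\sqrt{(1-\eps)v_1}\,X_B,\qquad
\EE[T_j\mid X]=0\ \ (j\ge2),\qquad \EE T_j^2=v_j\ \ (j\ge1).
\]
To do this, round the conditional mean without bias to a neighboring integer. For $j=1$ this adds
at most $1/4$ to the variance, and $1/4\le\eps v_1$ when $\alpha$ is small. Then supply the
missing variance by an independent symmetric variable with values in
$\{0,\pm\lceil\sqrt{v_j}\rceil\}$. All the $T_j$ are $O(\alpha b)$. So for small $\alpha$,
depending only on $\eta$ and $\eps$, the vector
\[
\nu=\frac bd\mathbf 1+\sum_jT_j\phi_j
\]
has non-negative integer entries with sum $b$. Label the indices of $B$ uniformly at random so
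that label $x$ occurs $\nu_x$ times. Then draw the $Z_i$ independently, using the law $\eta_x$
at an index with label $x$.

The vector $\nu$ has mean $\frac bd\mathbf 1$ and covariance
$\frac bd(I_d-\frac1d\mathbf 1\mathbf 1^\top)$. Hence
$\EE[\nu_x\nu_y-\nu_x1(x=y)]=b(b-1)/d^2$, which says that two labels in one block are independent
and uniform. The same holds for labels in different blocks, because their count vectors are
uncorrelated. Thus the law of $Z$ is in $\cp_n(\eta)$. For $i\in B$ we have
$\EE[Z_i\mid X]=\langle\psi,\EE[\nu\mid X]\rangle/b=r\bar X_i$, with $r=\rho\sqrt{1-\eps}$.

In both cases the block sums of $Z^\circ$ are conditionally independent and centered, with second
moments at most $|B|$. By Doob's inequality, the linear interpolation of its partial sums between
block ends has maximum modulus at most $2\sqrt{|I|}$ in $L^2$. At the $k^{\text{th}}$ point of a
block, the deviation from this interpolation is the sum $\beta_k$ of the first $k$ centered
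values $Z_i-\bar Z_B$. By exchangeability $\beta_k/(b-k)$ is a martingale, and
$\EE\beta_{b/2}^2=b/4$ because $Z$ is white. Doob's inequality gives
$\EE\max_{k\le b/2}\beta_k^2\le4b$, and the other half of the block is symmetric. Summing over
blocks bounds the largest deviation by $\sqrt{8|I|}$ in $L^2$.
\end{proof}

We combine the last two lemmas as follows. Fix $\eps\in(0,1)$ and $0<\gamma<q/2$. A \emph{cell of
nominal length $L$} is an interval made of $m=\lfloor L^\gamma\rfloor$ blocks of length
$b=d\lfloor L^{1-\gamma}/d\rfloor$. Its length $\ell=mb$ is at most $L$ and is asymptotic to $L$.
Take disjoint cells and declare each \emph{active} with probability $1/K$, where $K$ may depend
on the cell. On an active cell let $X=\sqrt K\,\xi$, and on the others let $X=0$. The copies of
$\xi$ are independent of each other and of the activations. Then $X$ is white, however the
activations depend on one another, and $\|X_B\|_{L^p}\le(4Km)^{1/2-1/p}$.

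Suppose that every $L$ exceeds a fixed positive power of $n$ and that $K=O(\log n)$. Since
$\gamma(1-2/p)<1-\gamma$, we have $\|X_B\|_{L^p}=o(\sqrt b)$, so Lemma~\ref{lem-lift} applies for
large $n$. Call the end of the $J^{\text{th}}$ block of an active cell its \emph{tip}. Since
$\log(1+J')/\log m\to1$ in probability, an active cell satisfies
\begin{equation}\label{eq-tip}
\sum_{i\in\text{cell},\ i\le\text{tip}}\bar X_i
=-(1+o_P(1))\frac\gamma\pi\sqrt{K\ell}\,\log L,
\qquad
\sum_{i\in\text{cell}}\bar X_i=\pm\sqrt{K\ell}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemma~\ref{lem-max}, $\EE A_k^2$ and $\EE(A'_k)^2$ are at most
$\frac{q^2}{4\pi^2}k(\log k+c_1)^2$ for some $c_1\ge1$. Lemma~\ref{lem-path} then gives
\[
\delta_n(\mu)\le\frac{q^2}{2\pi^2}
\left(\int_1^n\frac{(\log t+c_1)^2}{t}\,dt+(\log n+c_1)^2\right)
\le\frac{q^2}{6\pi^2}(\log n+c_1+1)^3 .
\]

For the lower bound let $t_0=\lceil n^\eps\rceil$. As long as $t_j\le n/4$, let $(t_j,t_{j+1}]$
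be a cell of nominal length $\eps t_j$. Take also the reflected intervals $(n-t_{j+1},n-t_j]$ as
cells. There are $K=O(\log n)$ cells in all, and we activate exactly one, chosen uniformly.
Jensen's inequality gives $\delta_n(\mu)\ge r^2\EE\|\Pi(\bar X)\|^2$. Apply \eqref{eq-lower} at
the tip, using the first bound for a cell on the left and the second for a cell on the right.
By \eqref{eq-tip},
\begin{align*}
\delta_n(\mu)
&\ge(1-o(1))\frac{2r^2\gamma^2}{\pi^2}\sum_j\frac{(t_{j+1}-t_j)\log^2t_{j+1}}{t_{j+1}}\\
&\ge(1-o(1))\frac{2r^2\gamma^2}{\pi^2(1+\eps)}\int_{t_0}^{n/4}\frac{\log^2t}{t}\,dt .
\end{align*}
The integral is asymptotic to $\frac13(1-\eps^3)\log^3n$. Let $\eps\downarrow0$ and
$\gamma\uparrow q/2$.
\end{proof}

\begin{remark}
For $p=2$ there is an explicit asymptotically extremal law. Take $Z=\xi$ with $m=n$. Averaging
\eqref{eq-lower} over $J$ and comparing with the upper bound gives
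$\delta_n(\mu)=\frac2{3\pi^2}\log^3n+O(\log^2n)$. This law is invariant under cyclic shifts. If
the same coordinates are shuffled uniformly instead of rotated, then $\delta_n(\mu)=H_n$ by
\cite{sgp}.
\end{remark}

Lemma~\ref{lem-path} also gives the sharp constants for two other classes.

\begin{corollary}\label{cor-mart}
Let the errors have mean zero and variance one. Over independent errors,
$2H_{\lfloor n/2\rfloor}\le\sup\delta_n(\mu)\le2H_n$. Over martingale difference sequences,
$(5-o(1))H_n\le\sup\delta_n(\mu)\le5H_n$.
\end{corollary}

\begin{proof}
The variable $A'_k$ is obtained from $0$ by Lindley's recursion $a\mapsto(a+Z_i)_+$ for
$i=n-k+1,\dots,n$. For martingale differences each step raises the second moment by at most one,
so $\EE(A'_k)^2\le k$, while Doob's inequality gives $\EE A_k^2\le4k$. For independent errors,
time reversal improves the latter bound to $k$. Lemma~\ref{lem-path} gives both upper bounds.

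For the first lower bound, take independent Bernoulli$(a)$ variables $B_i$ and put
$Z_i=\pm(B_i-a)/\sqrt{a(1-a)}$, with the minus sign for $i\le n/2$. Apply \eqref{eq-lower} on the
events that exactly one $B_i$ equals one. This gives
$\liminf_{a\downarrow0}\delta_n(\mu)\ge\sum_i1/\min(i,n+1-i)$.

For the second, there is a martingale $0=W_0,\dots,W_h$ with $\EE W_h^2=1$ and
$\EE(\min_lW_l)^2\ge4-\eps$. Indeed, Doob's constant is sharp for non-negative martingales
\cite{dg}. Follow the negative of a nearly extremal one with small probability, stop at a small
compensating positive value otherwise, and normalize. Let $v_1,\dots,v_h>0$ be the variances of
the steps.

Use the cells from the preceding proof, with one of them active. In an active left cell of length
$\ell$, take consecutive intervals of lengths $\lfloor v_l\ell\rfloor$, and place
$\sqrt{(1-\eps)K\ell}\,(W_l-W_{l-1})$ at a uniformly chosen index of the $l^{\text{th}}$
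interval. In an active right cell do the same with a one-step martingale of variance one
satisfying $\EE(W_1)_+^2\ge1-\eps$. All other entries are zero. For large $n$ these are
martingale differences with variances at most one. Adding independent centered noise raises the
variances to one without decreasing $\delta_n$. By \eqref{eq-lower},
\[
\delta_n(\mu)\ge(5-2\eps)(1-\eps)\sum_j\frac{t_{j+1}-t_j}{t_{j+1}}
\ge(5-O(\eps)-o(1))\log n .\qedhere
\]
\end{proof}

A single cell with $K=1$, together with Lemma~\ref{lem-max}, shows that
\[
\sup_{\mu\in\cc_n}\EE\max_{k\le n}S_k^2\sim\frac{q^2}{4\pi^2}\,n\log^2n .
\]
For pairwise independent signs, this identifies the constant in the order of growth found by
Narayanan \cite{narayanan}.

\section{Consequences for Isotonic Regression}\label{sec-cons}

Bellec \cite{bellec} showed that for every $\theta^*\in\R^n$ and every $\theta\in\cm^n$ with
constant pieces $I_1,\dots,I_{k(\theta)}$, one has
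$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\sigma^2\sum_j\|\Pi(Z_{I_j})\|^2$ pathwise.
Since $(\log t+c)^3$ is concave for $t\ge1$, Theorem~\ref{thm-main} yields an oracle inequality.
Constant signals show that the coefficient $q^2/(6\pi^2)$ in it cannot be reduced.

\begin{corollary}
For every $\mu\in\cc_n$ and $\theta^*\in\R^n$,
\[
R(\hat\theta,\theta^*)\le\inf_{\theta\in\cm^n}\left\{\frac1n\|\theta-\theta^*\|^2
+\frac{q^2}{6\pi^2}\frac{\sigma^2k(\theta)}{n}\Big(\log\frac n{k(\theta)}+c\Big)^3\right\}.
\]
\end{corollary}

From now on $\theta^*\in\cm^n$ and $\theta_n^*-\theta_1^*\le V$. The next lemma is a form of the
argument of Zhang \cite{zhang}.

\begin{lemma}\label{lem-zhang}
Suppose that an estimator $\tilde\theta$ satisfies, for all $i\le j$,
\begin{equation}\label{eq-hyp}
\EE(\tilde\theta_i-\theta^*_j)_+^2\le\frac\lambda{j-i+1},
\qquad
\EE(\theta_i^*-\tilde\theta_j)_+^2\le\frac\lambda{j-i+1}.
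\end{equation}
Then for every $T\subseteq\{1,\dots,n\}$,
\[
\sum_{k\in T}\EE(\tilde\theta_k-\theta^*_k)^2\le8\lambda H_n+24|T|^{1/3}(\lambda V)^{2/3}.
\]
\end{lemma}

\begin{proof}
Let $m_k$ be the largest $m\le n-k+1$ with $\theta^*_{k+m-1}-\theta^*_k\le\sqrt{\lambda/m}$. Then
$\EE(\tilde\theta_k-\theta_k^*)_+^2\le4\lambda/m_k$. If $m_k\le m$, then either $k>n-m$ or
$\theta^*_{k+m}-\theta^*_k>\sqrt{\lambda/(m+1)}$. These increments sum to at most $mV$, so there
are at most $m+mV\sqrt{(m+1)/\lambda}$ such $k$. Hence
\[
\sum_{k\in T}\frac1{m_k}=\sum_{m\ge1}\frac{\#\{k\in T:m_k\le m\}}{m(m+1)}
\le H_n+\int_0^\infty\min\Big(\frac{|T|}{y^2},\frac V{\sqrt{\lambda y}}\Big)dy .
\]
The integral equals $3(|T|V^2/\lambda)^{1/3}$. The negative parts are symmetric.
\end{proof}

For white errors the LSE satisfies \eqref{eq-hyp} with $\lambda=4\sigma^2\Lambda_n^2$. Indeed,
Lemma~\ref{lem-gcm} gives $\hat\theta_i-\theta_j^*\le\sigma\max_{u\le i}\bar Z_{[u,j]}$. Put
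$m=j-i+1$. By Lemma~\ref{lem-max}, the intervals with lengths in $[2^lm,2^{l+1}m)$ contribute at
most $2\Lambda_n^2/(2^lm)$ to the second moment of this maximum, and we sum over $l\ge0$. The
other inequality is symmetric. Consequently
\begin{equation}\label{eq-uniform}
R(\hat\theta,\theta^*)\le24\left(\frac{4\sigma^2V\Lambda_n^2}{n}\right)^{2/3}
+\frac{32\sigma^2\Lambda_n^2H_n}{n}.
\end{equation}
The logarithm in the first term is necessary, and for a fixed regression function we can identify
the constant.

\begin{theorem}\label{thm-f}
Let $f:[0,1]\to\R$ be non-decreasing, with almost everywhere derivative $f'$. Let
$\theta_k^*=f(k/n)$ and fix $\sigma>0$. Then
\[
\lim_{n\to\infty}\left(\frac n{\sigma^2\log^2n}\right)^{2/3}
\sup_{\mu\in\cc_n}R(\hat\theta,\theta^*)
=\frac43\left(\frac q{3\pi}\right)^{4/3}\int_0^1f'(t)^{2/3}\,dt .
\]
\end{theorem}

The factor $4/3$ comes from a deterministic inequality for linear signals.

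\begin{lemma}\label{lem-linear}
Let $\theta_k=\theta_1+s(k-1)$ for $k=1,\dots,N$, where $s\ge0$, and let $\ell$ divide $N$.
Suppose that the partial sums $S_k$ of $z\in\R^N$ vanish at the multiples of $\ell$, and put
\[
D_j=\max_{(j-1)\ell\le k\le j\ell}|S_k|+\frac{s\ell^2}8 .
\]
Let $\tilde\theta$ be $\Pi(\theta+z)$ with its entries truncated to $[\theta_1,\theta_N]$. Then
\[
\sum_{k=1}^N\big(|\tilde\theta_k-\theta_k|-s\ell\big)_+^2
\le\frac43(s^2N)^{1/3}\Big(\sum_jD_j^2\Big)^{2/3}.
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Put $g=\theta-\tilde\theta$, so that $g_1\le0$ and $g_{k+1}\le g_k+s$. Let
$(u,v]$ be a maximal run of indices with $g_k>0$, and let $h=v-u$. Then $g_{u+i}\le si$, so the
run contributes nothing unless $h>\ell$. Assume $h>\ell$, and choose $j$ with
$(j-1)\ell<v\le j\ell$.

Either $v=N$ or $\tilde\theta_{v+1}>\tilde\theta_v$, so the GCM of $\theta+z$ touches its CSD at
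$v$. Also $\tilde\theta_v<\theta_N$, so $\tilde\theta_i\ge\Pi(\theta+z)_i$ for $i\le v$. It
follows that
\[
U_k:=\sum_{i=k+1}^vg_i\le S_k-S_v\qquad(0\le k\le v).
\]
In particular $U_k\le|S_v|$ when $k=v$ or $\ell$ divides $k$. The sequence $U_k+sk^2/2$ is
convex, so $U_k\le D_j$ for all $k\le v$. Thus the sums $G_k=g_{u+1}+\dots+g_k$ satisfy
$G_v\le D_j$.

Put $y_k=(g_k-s)_+$ on the run. On the one hand $y_{u+i}\le s(i-1)$, so
$\sum y_k^2\le s^2h^3/3$. On the other hand, $g$ increases by at most $s$ per step and $g_u\le0$,
so $G_{k-1}\ge\sum_{i\ge0}(y_k-si)_+\ge y_k^2/(2s)$. Therefore
\[
\sum y_k^2\le\sum\sqrt{2sG_{k-1}}\,(G_k-G_{k-1})
\le\int_0^{D_j}\sqrt{2st}\,dt=\frac{s^{1/2}(2D_j)^{3/2}}3 .
\]
The geometric mean of these two bounds, with weights $1/9$ and $8/9$, shows that the run
contributes at most $\frac13s^{2/3}h^{1/3}(4D_j^2)^{2/3}$.

Distinct positive runs longer than $\ell$ have distinct indices $j$. Reversing the order and
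changing signs gives the same statements for negative runs. Thus the lengths $h$ sum to at most
$N$, and each $j$ is used at most twice. H\"older's inequality bounds the total by
$\frac13s^{2/3}N^{1/3}(8\sum_jD_j^2)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-f}]
By scaling we may take $\sigma=1$. Put $V=f(1)-f(0)$ and
\[
\kappa=\Big(\frac{q\log n}{3\pi}\Big)^2,\qquad w=(\kappa n^2)^{1/3},\qquad
x=\frac wn=\sqrt{\frac\kappa w}.
\]
We must show that $x^{-2}\sup_\mu R\to\frac43\int(f')^{2/3}$.

Fix $\eps\in(0,1/8)$ and $\gamma\in(0,q/2)$. Cut $\{1,\dots,n\}$ into cells of nominal length
$w/\log n$ and actual length $\ell$. Group them into \emph{segments} of
$\lceil\eps^{-2}\log n\rceil$ cells. Each segment has length $N\sim w/\eps^2$, and fewer than $N$
indices are left over. On a segment $I$, let $s_I$ be the slope of the linear sequence that
agrees with $\theta^*$ at both ends, and let $e_I$ be the largest deviation of $\theta^*$ from
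that sequence. Let $I(t)$ be the segment containing $\lceil nt\rceil$. At every $t\in(0,1)$
where $f$ is differentiable,
\begin{equation}\label{eq-diff}
ns_{I(t)}\to f'(t),\qquad e_{I(t)}=o(x).
\end{equation}

\emph{Upper bound.} All estimates here are uniform over $\mu\in\cc_n$, and the constants in
$O(\cdot)$ depend only on $V$. Call a segment good if $ns_I\le(V+1)/\eps$ and $e_I\le\eps x$. Its
core consists of the indices at distance at least $\eps N$ from both ends. By \eqref{eq-diff} and
$\int f'\le V$, at most $(3\eps+o(1))n$ indices lie outside the cores of good segments. The LSE
satisfies \eqref{eq-hyp} with $\lambda=O(\kappa)$. So by Lemma~\ref{lem-zhang} these indices
contribute at most $(O(\eps^{1/3})+o(1))x^2$ to $R$.

Let $I=[u,v]$ be good, and let $\tilde\theta$ be the isotonic regression of $Y_I$ alone,
truncated to $[\theta_u^*,\theta_v^*]$. For $k\in I$ we claim that
\begin{equation}\label{eq-local}
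|\hat\theta_k-\theta_k^*|\le|\tilde\theta_k-\theta_k^*|
+(\hat\theta_u-\theta_k^*)_++(\hat\theta_k-\theta_v^*)_+
+(\theta_k^*-\hat\theta_v)_++(\theta_u^*-\hat\theta_k)_+ .
\end{equation}
By symmetry assume $\hat\theta_k>\theta_k^*$. The claim is clear if $\hat\theta_k=\hat\theta_u$.
Otherwise the constant piece of $\hat\theta$ containing $k$ starts at some $i\in I$, and
$\bar Y_{[i,j]}\ge\hat\theta_k$ for all $j\ge k$. The min-max formula on $I$ then gives
$\tilde\theta_k\ge\min(\hat\theta_k,\theta_v^*)$, which proves \eqref{eq-local}. On the core,
\eqref{eq-hyp} bounds the second moment of each of the last four terms by
$\lambda/(\eps N)=O(\eps)x^2$.

The map $Y_I\mapsto\tilde\theta$ is $1$-Lipschitz in the Euclidean norm. Replace $\theta_I^*$ by
its linear interpolant and subtract from $Z$ its mean on each cell. This changes
$\|\tilde\theta-\theta_I^*\|$ by a variable of $L^2$ norm at most
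\[
2\eps x\sqrt N+\sqrt{N/\ell}=(2\eps+o(1))x\sqrt N .
\]
Lemma~\ref{lem-linear} now applies. We have $s_I\ell=o(x)$, $s_I\ell^2=o(\sqrt{\kappa\ell})$ and
$\log\ell\sim\frac23\log n$, so Lemma~\ref{lem-max} gives $\EE D_j^2\le(1+o(1))\kappa\ell$. By
Jensen's and Minkowski's inequalities,
\[
\Big(\sum_{k\in\text{core of }I}\EE(\hat\theta_k-\theta_k^*)^2\Big)^{1/2}
\le x\sqrt N\left(\sqrt{\tfrac43}\,(ns_I)^{1/3}+O(\sqrt\eps)+o(1)\right).
\]
By \eqref{eq-diff} and bounded convergence,
$\limsup\frac Nn\sum_{I\text{ good}}(ns_I)^{2/3}\le\int(f')^{2/3}$. Sum the squares over the good
segments, add the contribution of the other indices, and let $\eps\downarrow0$.

\emph{Lower bound.} Put $\tau=2r\gamma/q\le1$. In each segment let
\[
K_I=\left\lceil\frac{4(1-\eps)}{\ell}\Big(\frac{\tau^2\kappa}{s_I^2}\Big)^{1/3}\right\rceil
\quad\text{if }ns_I\ge\eps,\qquad K_I=1\quad\text{otherwise}.
\]
Activate the cells of $I$ whose position is congruent to a uniformly random residue modulo $K_I$.
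Since $K_I=O(\log n)$, the construction leading to \eqref{eq-tip} gives a vector $Z$ with law in
$\cc_n$.

Fix $t$ satisfying \eqref{eq-diff} with $f'(t)>\eps$. Write $I=I(t)$, $s=s_I$, $P=K_I\ell$ and
$D=\tau\sqrt{\kappa P}$. Then $P$ is of order $w$, $\ell=o(P)$, $P\le4\eps N$ for large $n$, and
\[
\frac{sP^2}8\sim(1-\eps)^{3/2}D .
\]
Consider two consecutive active cells of $I$ and the gap of length $P-\ell$ between them. Measure
the partial sums of $Z$ from the start of the first cell. By \eqref{eq-tip} and
Lemma~\ref{lem-lift}, they equal $-(1+o_P(1))D$ at both tips, and they are $O_P(\sqrt N)=o_P(D)$
uniformly on the gap. By \eqref{eq-diff}, the CSD of $\theta^*$ lies at most $(1+o(1))sP^2/8$
below its chord between the tips. So, with probability tending to one, the CSD of $Y$ lies
strictly above its own chord between the tips throughout the gap. The GCM then has no contact
point there, and $\hat\theta$ is constant on the gap.

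Any constant has total squared error at least $(1-o(1))s^2P^3/12$ on the gap. The number of gaps
in $I$ is bounded, and is at least $N/P-2\ge(1-8\eps)N/P$. Hence
\[
\frac1N\sum_{k\in I(t)}\EE(\hat\theta_k-\theta_k^*)^2
\ge(1-8\eps-o(1))\frac{s^2P^2}{12},
\qquad
\frac{s^2P^2}{12}\sim\frac43(1-\eps)^2\tau^{4/3}f'(t)^{2/3}x^2 .
\]
Integrate over $\{f'>\eps\}$ using Fatou's lemma. Finally let $\eps\downarrow0$ and
$\gamma\uparrow q/2$, so that $\tau\to1$.
\end{proof}

The extra logarithms can be avoided by changing the estimator. It is classical that lacunary
partial sums of an orthogonal series do not incur the Rademacher--Menshov factor, and this
suggests thinning the min-max formula. Define
\[
\check\theta_k:=\min_v\max_u\bar Y_{[u,v]},
\]
where $1\le u\le k\le v\le n$ and both $k-u+1$ and $v-k+1$ belong to $\{1,2,4,\dots\}$. No
tuning parameter is involved. Projecting $\check\theta$ onto $\cm^n$ makes it monotone without
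increasing the loss.

\begin{corollary}
For white errors and $\theta^*\in\cm^n$ with $k(\theta^*)$ constant pieces,
\[
R(\check\theta,\theta^*)\le\min\left\{
24\Big(\frac{15\sigma^2V}n\Big)^{2/3}+\frac{120\sigma^2H_n}n,\ \
\frac{30\sigma^2k(\theta^*)}n\log\frac{en}{k(\theta^*)}\right\}.
\]
\end{corollary}

\begin{proof}
Given $i\le j$, let $h$ be the largest power of two with $h\le j-i+1$, and put $v=i+h-1$. Then
$\check\theta_i-\theta_j^*\le\sigma\max_u\bar Z_{[u,v]}$, where $u=i-2^l+1$ for some $l\ge0$.
The interval $[u,v]$ has length at least $\max(2^l,h)$. Splitting its sum at $i$ gives
\[
\Big\|\max_u|\bar Z_{[u,v]}|\Big\|_{L^2}
\le\frac1{\sqrt h}+\Big(\sum_{l\ge0}\frac{2^l}{\max(2^l,h)^2}\Big)^{1/2}
\le\frac{1+\sqrt3}{\sqrt h}.
\]
Fixing $u$ instead of $v$ bounds $\theta_i^*-\check\theta_j$ in the same way. So \eqref{eq-hyp}
holds with $\lambda=15\sigma^2$, and Lemma~\ref{lem-zhang} gives the first bound. On a constant
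piece of length $m$, applying \eqref{eq-hyp} with the two endpoints of the piece bounds the total
risk by $2\lambda H_m\le2\lambda\log(em)$. Concavity gives the second bound.
\end{proof}

For fixed $V,\sigma>0$, no estimator has maximal risk of smaller order than $n^{-2/3}$, even with
i.i.d.\ Gaussian errors \cite{bt}. The minimax rate over white errors is therefore $n^{-2/3}$,
while by \eqref{eq-uniform} and Theorem~\ref{thm-f} the maximal risk of the LSE has exact order
$n^{-2/3}\log^{4/3}n$. Both statements remain true over pairwise independent standard normal
errors. We have not determined the constant when the supremum is also taken over all signals with
$\theta_n^*-\theta_1^*\le V$. Another open question is the analogue of Theorem~\ref{thm-f} for
the two classes in Corollary~\ref{cor-mart}.

\begin{thebibliography}{99}

\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp.
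Living on the edge: phase transitions in convex programs with random data.
\emph{Inf. Inference} 3:224--294, 2014.

\bibitem{ah} D.~Anevski and O.~H\"ossjer.
A general asymptotic scheme for inference under order restrictions.
\emph{Ann. Statist.} 34:1874--1930, 2006.

\bibitem{baraud} Y.~Baraud.
Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not.
arXiv:2611.17082, 2026.

\bibitem{bellec} P.~C. Bellec.
Sharp oracle inequalities for least squares estimators in shape restricted regression.
\emph{Ann. Statist.} 46:745--780, 2018.

\bibitem{bt} P.~C. Bellec and A.~B. Tsybakov.
Sharp oracle bounds for monotone and convex regression through aggregation.
\emph{J. Mach. Learn. Res.} 16:1879--1892, 2015.

\bibitem{bennett} G.~Bennett.
Schur multipliers. \emph{Duke Math. J.} 44:603--639, 1977.

\bibitem{cgs} S.~Chatterjee, A.~Guntuboyina and B.~Sen.
On risk bounds in isotonic and other shape restricted regression problems.
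\emph{Ann. Statist.} 43:1774--1800, 2015.

\bibitem{dg} L.~E. Dubins and D.~Gilat.
On the distribution of maxima of martingales.
\emph{Proc. Amer. Math. Soc.} 68:337--338, 1978.

\bibitem{etemadi} N.~Etemadi.
An elementary proof of the strong law of large numbers.
\emph{Z. Wahrsch. Verw. Gebiete} 55:119--122, 1981.

\bibitem{fhu} H.~Fichtenberger, M.~Henzinger and J.~Upadhyay.
Constant matters: fine-grained error bound on differentially private continual observation.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem{ks} B.~S. Kashin and A.~A. Saakyan.
\emph{Orthogonal Series}. American Mathematical Society, 1989.

\bibitem{narayanan} S.~Narayanan.
Three-wise independent random walks can be slightly unbounded.
\emph{Random Structures Algorithms} 61, 2022.

\bibitem{rwd} T.~Robertson, F.~T. Wright and R.~L. Dykstra.
\emph{Order Restricted Statistical Inference}. Wiley, 1988.

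\bibitem{sgp} J.~A. Soloff, A.~Guntuboyina and J.~Pitman.
Distribution-free properties of isotonic regression.
arXiv:1812.04249, 2018.

\bibitem{zhang} C.-H. Zhang.
Risk bounds in isotonic regression. \emph{Ann. Statist.} 30:528--555, 2002.

\end{thebibliography}

\end{document}
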